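# On the breakdown of projection depth classifiers in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Classifiers built on projection depth (PD) are regarded as robust because PD has a high breakdown point. We determine how much contamination they can tolerate. Consider two normal scale mixtures in $\mathbb R^d$ that differ by a shift of Mahalanobis length $\Delta$, with a fraction $\varepsilon$ of outliers in each training sample. Let $\varepsilon$ stay away from $1/2$, let $\varepsilon d\to\infty$, and let the sample sizes be of larger order than $d/\varepsilon^2$. For PD based on the median and MAD, we find the exact limit of the minimax misclassification rate over all classifiers that use a test point only through its two depths. For normal populations, it jumps from zero to the error of the trivial classifier at an explicit threshold, which is $\varepsilon\approx0.214\,\Delta^2/d$ when $1\ll\Delta\ll\sqrt d$. We then consider other scales, for normal populations and population depths. No monotone scale raises this threshold by more than a factor of $2.34$. For fixed $\Delta$ and any scale with a bounded, regular influence function, all PD classifiers become useless when $\varepsilon d\to\infty$. This happens even if only one class is contaminated, and only by points deeper than nearly all of its genuine observations.

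**Keywords** Breakdown point · Data depth · DD-plot · Huber contamination · Maximum bias · Minimax misclassification rate

## 1 Introduction

Data depth has become a standard way to build affine invariant classifiers. An observation is replaced by its depths in the competing classes, and a decision is made from these numbers (see, e.g., Ghosh and Chaudhuri 2005; Li et al. 2012; Lange et al. 2014). Dutta and Ghosh (2012) used projection depth for this purpose. They studied the maximum PD classifier, a modified classifier based on kernel density estimates of the depths, and a multi-scale version of it. They proved Bayes risk consistency for uncontaminated elliptic populations in fixed dimension. They also argued, from the breakdown properties of PD and from bivariate simulations, that these classifiers resist outliers, and they recommended them for high-dimensional data.

For estimation of location, such expectations are well founded. The projection median has a high breakdown point and a known maximum bias (Zuo 2003; Zuo et al. 2004). Depersin and Lecué (2021) showed that at the normal model its error due to contamination is $O(\varepsilon)$ in every dimension, and that all projected MADs are correct up to a factor $1+O(\varepsilon)$. Accuracy of this kind need not suffice for other tasks. For instance, learning a normal law in total variation requires control of the covariance in Frobenius norm (see, e.g., Diakonikolas et al. 2019). The effect of contamination on error rates has been studied for linear discriminant analysis (see, e.g., Croux and Dehon 2001). We know of no earlier bound on what all classifiers based on PD can achieve under contamination.

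Here we show that a small amount of contamination can erase the class label from the depths, so that no later smoothing, tuning or aggregation can recover it. Section 2 gives the exact minimax error for the median and MAD. Section 3 deals with other scales. Section 4 shows that the loss is avoidable by a classifier of a different form. Proofs are in the Appendix.

The PD of $x$ with respect to $F$ is $\{1+O(x,F)\}^{-1}$, where
$$O(x,F)=\sup_{\|\alpha\|=1}\frac{|\alpha'x-m(F_\alpha)|}{\sigma(F_\alpha)} .$$
Here $F_\alpha$ is the law of $\alpha'X$ for $X\sim F$, and $m$ and $\sigma$ are affine equivariant measures of univariate location and scale (Stahel 1981; Donoho 1982; Zuo and Serfling 2000). Unless stated otherwise, they are the median and the median absolute deviation (MAD).

## 2 Minimax error of projection depth classifiers

Consider two classes with priors $\pi_1\ge\pi_2>0$. The $j$th class has the law $P_j$ of $\mu_j+R\,\Sigma^{1/2}Z$, where $Z\sim N(0,I_d)$ and $R>0$ is independent of $Z$. The law of $R$ does not depend on $d$. This model includes the normal, $t$ and Cauchy distributions. By affine invariance, we take $\Sigma=I_d$, $\mu_1=0$ and $\mu_2=\Delta e$, where $\Delta>0$ and $e$ is the last coordinate vector. We write $x_\perp$ for the projection of $x$ on $e^\perp$.

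The $j$th training sample consists of $n_j$ independent draws from
$$F_j=(1-\varepsilon)P_j+\varepsilon Q_j ,$$
where $Q_j$ is arbitrary. The two samples are independent, and test observations are uncontaminated. Let $O_j(x)$ be the outlyingness of $x$ with respect to the $j$th empirical distribution.

A *PD classifier* is a rule $x\mapsto h(O_1(x),O_2(x))$, where the Borel function $h$ may depend in any way on the training samples and on the true distributions. All three classifiers of Dutta and Ghosh (2012) have this form, as does every DD-plot classifier based on PD. Given the training samples, the smallest error of a PD classifier is
$$L^*=\inf_h\sum_{j=1}^2\pi_jP_j\{x:\ h(O_1(x),O_2(x))\ne j\}.$$
The trivial classifier, which always chooses the first class, has error $\pi_2$.

Let $G$ be the distribution function of $RZ_1$, $g$ its density, and $q=G^{-1}(3/4)$. For $0<\varepsilon<1/2$, define $b$, $s_-$ and $s_+$, as functions of $\varepsilon$, by
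$$G(b)=2\{1-G(s_-)\}=G(b+s_+)-G(b-s_+)=\frac1{2(1-\varepsilon)} .$$
These are the classical maximum bias of the median and the extreme values of the MAD under contamination (see, e.g., Huber 1981; Martin and Zamar 1993). Put $r=s_+/s_->1$. As $\varepsilon\to0$, Taylor expansion gives
$$b=O(\varepsilon),\qquad s_\pm=q\pm\frac{\varepsilon}{4g(q)}+o(\varepsilon),\qquad r^2-1\sim\frac{\varepsilon}{q\,g(q)} .\tag{1}$$

**Theorem 1** *Let $d\to\infty$, with $\varepsilon$, $\Delta$, $n_1$ and $n_2$ depending on $d$. Assume that $\varepsilon$ is bounded away from $1/2$, $\varepsilon d\to\infty$, $\varepsilon^2\min\{n_1,n_2\}/d\to\infty$, and*
$$\frac{\Delta}{\sqrt{(r^2-1)d}}\to\theta\in[0,\infty],\qquad P(R=\theta)=0 .$$

*(a) There are numbers $M=M_d$ such that, if $Q_j$ is the point mass at $\mu_j+Me$ for $j=1,2$, then $\liminf E(L^*)\ge\pi_2P(R>\theta)$.*

*(b) There are nonrandom functions $h=h_d$, not depending on $Q_1,Q_2$, whose misclassification rates are at most $\pi_2P(R>\theta)+o(1)$, uniformly in $Q_1,Q_2$.*

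*(c) The misclassification rate of the maximum PD classifier is at most $P(R>\theta)+o(1)$, uniformly in $Q_1,Q_2$.*

*In particular, the minimax misclassification rate over all PD classifiers converges to $\pi_2P(R>\theta)$.*

The reason for (a) is as follows. In directions orthogonal to $e$, the remote cluster is projected onto the centre of the class, and the MAD shrinks to $s_-$. After a very small tilt towards $e$, the cluster is projected far away, and the MAD grows to $s_+$. A tilt increases the numerator of the outlyingness by a factor of only about $1+\Delta^2/(2R^2d)$ when this is close to one. If that gain is less than $r$, the supremum stays essentially on $e^\perp$. Both depths then ignore the only coordinate that carries the label.

For Cauchy populations, the limit in Theorem 1 is $\pi_2\{2\Phi(1/\theta)-1\}$. For normal populations $R=1$, and the transition is abrupt.

**Corollary 1** *Assume the conditions of Theorem 1 and normal populations. If $\theta>1$, the worst-case error of the maximum PD classifier tends to zero. If $\theta<1$, one cluster of outliers in each class makes $E(L^*)\to\pi_2$. When $\Delta\to\infty$ and $\Delta=o(\sqrt d)$, the critical contamination fraction is*
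$$\varepsilon^*\sim q\,\varphi(q)\,\frac{\Delta^2}{d}\approx0.214\,\frac{\Delta^2}{d}.$$

So, for normal populations, neither the modified classifier, nor the multi-scale classifier, nor any other PD classifier improves on the threshold of the maximum depth rule. With 10% contamination, the threshold is $\Delta\approx0.846\sqrt d$. Classes whose Bayes risk is exponentially small in $d$ can therefore be indistinguishable by their depths.

## 3 Other measures of location and scale

The definition of PD permits other choices of $m$ and $\sigma$, and Dutta and Ghosh (2012) reported their numerical results for the quartile deviation (QD). We now ask whether another choice helps. In this section the populations are normal. Unless stated otherwise, $O_j(x)=O(x,F_j)$ is the population outlyingness and $L^*$ is defined from it.

### 3.1 Monotone scales

Following Bickel and Lehmann (1976), call $\sigma$ *monotone* if, for variables $T_1,T_2$ symmetric about zero, $T_1$ has no larger scale than $T_2$ whenever $|T_1|$ is stochastically smaller than $|T_2|$. Examples are the MAD, the QD, trimmed standard deviations, and M-scales with a loss that increases in $|t|$.

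**Proposition 1** *Let $d\ge2$ and $0<\varepsilon\le1/2$. Let $\sigma$ be monotone, with $\sigma_0=\sigma((1-\varepsilon)\Phi+\varepsilon\delta_0)\in(0,\infty)$. Let $Q_j$ be the law of $\mu_j+\sqrt{2/\varepsilon}\,Ye$, where $Y$ is symmetric and $P(|Y|>t)=\min\{1,1/t\}$. Then*
$$O_j(x)=\|x_\perp\|/\sigma_0\quad\text{whenever}\quad|e'(x-\mu_j)|\le\sqrt{2\varepsilon}\,\|x_\perp\| .$$
*Consequently, $L^*\ge\pi_2\,P\{|Z_1|+\Delta\le\sqrt{2\varepsilon}\,\chi_{d-1}\}$, where $Z_1\sim N(0,1)$ and the chi variable $\chi_{d-1}$ are independent.*

For equal priors, $d=200$, $\Delta=4$ and $\varepsilon=0.1$, this bound is about 48.6%, while the Bayes risk is 2.3%. When $1\ll\Delta\ll\sqrt d$, it shows that every monotone scale fails by $\varepsilon\sim\Delta^2/(2d)$. This is less than $2.34$ times the threshold in Corollary 1.

### 3.2 Contamination by inliers

Two remedies remain plausible. One could use a non-monotone scale that ignores remote points, or one could delete the least deep training observations. The next construction defeats non-monotone scales as well, and it uses only points that such deletion would keep.

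Normalize $\sigma$ so that $\sigma(\Phi)=1$. For $s\in\mathbb R^k$, put
$$\Lambda_\varepsilon(s)=\frac1\varepsilon\log\sigma\Big((1-\varepsilon)\Phi+\frac{\varepsilon}{2k}\sum_{i=1}^k(\delta_{s_i}+\delta_{-s_i})\Big).$$
We use the following assumptions.

(A1) There is a constant $C$ such that $|m(H)|\le C\varepsilon$ and $|\log\sigma(H)|\le C\varepsilon$ for all small $\varepsilon$ and all $H=(1-\varepsilon)\Phi+\varepsilon A$.

(A2) There is a bounded, nonconstant, lower semicontinuous function $\psi$ with the following property. For every $k$ and $s\in\mathbb R^k$, we have $\liminf_{\varepsilon\to0}\Lambda_\varepsilon(s_\varepsilon)\ge k^{-1}\sum_i\psi(s_i)$ whenever $s_\varepsilon\to s$, and $\Lambda_\varepsilon(s_\varepsilon)\to k^{-1}\sum_i\psi(s_i)$ for at least one such family $s_\varepsilon$.

Thus $\psi$ is the influence function of $\sigma$, which may redescend. If $\psi$ is continuous, (A2) follows from the usual first order expansion, holding locally uniformly in $s$. The formulation above also allows jumps. The Appendix verifies both assumptions for the median with either the MAD or the QD.

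**Theorem 2** *Let the populations be normal, let $\Delta>0$ be fixed, and assume (A1) and (A2).*

*(a) If $\varepsilon d\to0$, the error of the maximum PD classifier converges to $\Phi(-\Delta/2)$, the Bayes risk for equal priors, uniformly in $Q_1,Q_2$.*

*(b) Fix $c>0$. Let $F_2=P_2$ and $F_1=(1-\varepsilon)P_1+\varepsilon Q$, where $\varepsilon=k/d$ and $Q$ is uniform on the $2k$ points $\pm c\sqrt d\,e_1,\dots,\pm c\sqrt d\,e_k$. Then*
$$\lim_{k\to\infty}\lim_{d\to\infty}L^*=\pi_2 .$$
*In particular, $\sup_{Q_1,Q_2}L^*\to\pi_2$ whenever $d\to\infty$ and $\varepsilon d\to\infty$.*

*(c) In the setting of (b), fix $k$ and a large $d$. Suppose that the empirical outlyingness functions converge pointwise to $O_1,O_2$ almost surely, as they do for the median with the MAD or QD. Then the sample version of $L^*$ converges almost surely to its population version as $\min\{n_1,n_2\}\to\infty$.*

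In (b), assumption (A1) gives $O_1(x)=\|x\|\{1+O(\varepsilon)\}$. So, for $c<1$, the contaminating points are deeper than a fraction $1-o(1)$ of the genuine class.

The mechanism differs from that of Theorem 1. Each pair of contaminating points adds a bounded function of one irrelevant coordinate to $O_1^2$. Together these terms form noise of order $\sqrt k$, which swamps the signal in $O_1^2-O_2^2$.

## 4 Comparison with projection pursuit

The failure is not inherent in the classification problem, or in the use of medians and MADs. Let $m_j(\alpha)$ and $\sigma_j(\alpha)$ be the median and the MAD of the $j$th training sample in direction $\alpha$. Let the unit vector $\hat\alpha$ maximize
$$\frac{m_2(\alpha)-m_1(\alpha)}{\sigma_1(\alpha)+\sigma_2(\alpha)},$$
and choose the second class if $\hat\alpha'x>\{m_1(\hat\alpha)+m_2(\hat\alpha)\}/2$. Rules of this type are due to Chen and Muirhead (1994) and Pires and Branco (2010). We record a simple bound for comparison.

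**Proposition 2** *In the model of Sect. 2, let $\varepsilon$ be bounded away from $1/2$ and let $\min\{n_1,n_2\}/d\to\infty$. The worst-case error of this rule tends to zero if $\Delta\to\infty$. It is at most $G(-\Delta/2)+o(1)$ if $\Delta$ is fixed and $\varepsilon\to0$.*

For example, take normal classes with $\varepsilon=0.1$, $\Delta=0.8\sqrt d$ and $\min\{n_1,n_2\}/d\to\infty$. The worst-case error of this linear rule tends to zero. That of the best PD classifier tends to $\pi_2$, although both are computed from the same univariate summaries.

## 5 Concluding remarks

A high breakdown point keeps the depths bounded, but classification in high dimensions depends on a small difference between two large outlyingness values. For normal classes, this limits the tolerable contamination to the order $\Delta^2/d$. The consistency theorems of Dutta and Ghosh (2012) are unaffected. What our results rule out is a dimension-free robust version of them, whatever is done with the two depths.

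Our results concern exact PD. They do not cover approximations by a limited number of random directions, or methods that use a test point in other ways, such as the depth-based neighbours of Paindaveine and Van Bever (2015). The distance $M_d$ in Theorem 1(a) is not quantified, although the contaminations in Sect. 3 are explicit. We have not determined the minimax error when $\min\{n_1,n_2\}=O(d/\varepsilon^2)$.

## Appendix: Proofs

We use two elementary facts about the laws of $(O_1,O_2)$ under the two classes. If each law changes by at most $\delta$ in total variation (TV), then $L^*$ changes by at most $\delta$. If both laws dominate a common measure of mass $a$, then $L^*\ge\pi_2a$.

Since $h$ is arbitrary, weak convergence of these laws is not enough. The first lemma supplies convergence in TV. It is a special case of results of Alexandrova et al. (1999), and we give a direct proof.

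**Lemma 1** *Let $f_n,f:\mathbb R^d\to\mathbb R^\ell$ have convex components. Suppose that $f_n\to f$ pointwise on an open set $U$, and that $Df$ has rank $\ell$ almost everywhere on $U$. Then $\nu\circ f_n^{-1}\to\nu\circ f^{-1}$ in TV for every finite absolutely continuous measure $\nu$ on $U$.*

*Proof of Lemma 1* Fix $\delta\in(0,1/4)$ and a point $x_0\in U$ at which $Df$ exists and has rank $\ell$. Append the same $d-\ell$ linear coordinates to $f$ and $f_n$, and apply an invertible affine map in the range. This gives maps $T,T_n$ into $\mathbb R^d$ with $T(x_0)=x_0$ and $DT(x_0)=I$.

Convex functions that converge pointwise do so locally uniformly. Also, a convex function bounded in absolute value by $a\rho$ on a ball of radius $2\rho$ is $2a$-Lipschitz on the concentric ball of radius $\rho$. Apply this to the components of $f$ and $f_n$, minus the tangent plane of $f$ at $x_0$. It follows that, on every small enough ball $B$ centred at $x_0$, the map $T-\mathrm{id}$ is $\delta$-Lipschitz, and so is $T_n-\mathrm{id}$ for large $n$.

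Hence $T$ and $T_n$ are injective on $B$ with Jacobians at least $(1-\delta)^d$. For large $n$, they map $B$ into the concentric ball $B'$ enlarged by the factor $1+2\delta$. Each therefore sends the uniform law on $B$ to a law within $1-\{(1-\delta)/(1+2\delta)\}^d\le3d\delta$ of the uniform law on $B'$. So the images of the uniform law on $B$ under $f_n$ and $f$ are eventually within $6d\delta$ of each other.

By Vitali's covering theorem, every bounded open subset of $U$ is, up to a null set, a disjoint union of such balls. As $\delta$ is arbitrary, the claim holds for Lebesgue measure on these subsets. Linear combinations of their indicators are dense in $L^1(U)$, which completes the proof. □

Call a training observation *clean* if it was drawn from the component $P_j$, and write $G(J)=P(RZ_1\in J)$. Let $E_\eta$ be the event that, for both classes,
$$\Big|\frac1{n_j}\#\{\text{clean }X_i:\ \alpha'(X_i-\mu_j)\in J\}-(1-\varepsilon)G(J)\Big|\le\eta$$
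for all unit vectors $\alpha$ and all sets $J$ that are intervals or complements of intervals. This event does not depend on $Q_1,Q_2$. The sets involved form a class of VC dimension $O(d)$, so $P(E_\eta)\to1$ if $\eta^2\min\{n_1,n_2\}/d\to\infty$ (see, e.g., van der Vaart and Wellner 1996).

Put $\varepsilon_0=\varepsilon-3\eta$ and $\varepsilon_1=\varepsilon+3\eta$. Part (i) of the next lemma is a version, with explicit constants, of the MAD bounds of Depersin and Lecué (2021).

**Lemma 2** *Suppose that $E_\eta$ holds and $\varepsilon_1<1/2$. Let $m$ and $s$ be the median and MAD of one sample, centred at $\mu_j$ and projected on a unit vector.*

*(i) Whatever the outliers, $|m|\le b(\varepsilon_1)$ and $s_-(\varepsilon_1)\le s\le s_+(\varepsilon_1)$.*

*(ii) If $\varepsilon_0>0$ and all outliers project to $0$, then $m=0$ and $s\le s_-(\varepsilon_0)$.*

*(iii) If $\varepsilon_0>0$, there is a number $T$, not depending on the direction or on the positions of the outliers, with the following property. If all outliers project to a point $t$ with $|t|\ge T$, then $(m,s)$ depends on $t$ only through its sign, and $s\ge s_+(\varepsilon_0)$.*

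*Proof of Lemma 2* Put $p_i=1/\{2(1-\varepsilon_i)\}\ge1/2$. Then $(1-\varepsilon)p_1-\eta>1/2$, so a set $J$ with $G(J)\ge p_1$ contains more than half of the sample. Apply this to $(-\infty,b(\varepsilon_1)]$ and its reflection, then to $[m-s_+(\varepsilon_1),m+s_+(\varepsilon_1)]$, and then to the complement of $(m-s_-(\varepsilon_1),m+s_-(\varepsilon_1))$. Since $G$ is symmetric and unimodal, this gives (i).

Similarly, $(1-\varepsilon)p_0+\eta<1/2$. So a set $J$ with $G(J)\le p_0$ that contains no outlier contains less than half of the sample. For (ii), apply this to the two open half-lines at $0$ and to the complement of $[-s_-(\varepsilon_0),s_-(\varepsilon_0)]$.

For (iii), note that fewer than half of the observations are outliers. For large $t$, the median and MAD are therefore determined by clean observations alone. The set $(-\infty,b(\varepsilon_0)]$ shows that $m>b(\varepsilon_0)$. The set $[m-s_+(\varepsilon_0),m+s_+(\varepsilon_0)]$ then shows that $s\ge s_+(\varepsilon_0)$. Negative $t$ is handled in the same way. □

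*Proof of Theorem 1* Choose $\eta=o(\varepsilon)$ such that $P(E_\eta)\to1$. By (1) and continuity in $\varepsilon$,
$$b(\varepsilon_1)=O(\varepsilon),\qquad s_\pm(\varepsilon_i)=s_\pm+o(\varepsilon),\qquad r(\varepsilon_0)^2-1\sim r^2-1\asymp\varepsilon .\tag{2}$$

(a) We may assume $\theta<\infty$. Fix a large $d$. Couple the samples for all $M$ by using the same clean observations and the same numbers of outliers, and suppose that $E_\eta$ holds.

*Step 1: the limit as $M\to\infty$.* Consider one class, centred at its $\mu_j$. Let $m(\alpha,t)$ and $s(\alpha,t)$ be the median and MAD of the clean observations projected on $\alpha$, together with all outliers placed at $t$. These functions of $(\alpha,t)\in\mathbb R^{d+1}$ are continuous, piecewise linear and positively homogeneous. By Lemma 2(i), $s(\alpha,t)>0$ for $\alpha\ne0$.

In the supremum defining $O_j(x)$, we have $t=M\alpha'e$. By Lemma 2, directions with $|t|>T$ contribute at most
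$$\{\|x-\mu_j\|+b(\varepsilon_1)\}/s_+(\varepsilon_0).$$
The remaining directions are $\alpha=(1-t^2/M^2)^{1/2}\beta+(t/M)e$, where $\beta\perp e$ is a unit vector and $|t|\le T$. By uniform continuity, their supremum converges as $M\to\infty$ to
$$B_j(x_\perp)=\sup_{\beta\perp e,\ \|\beta\|=1,\ |t|\le T}\frac{|\beta'x_\perp-m(\beta,t)|}{s(\beta,t)}\ \ge\ \frac{\|x_\perp\|}{s_-(\varepsilon_0)} .$$
The inequality comes from taking $t=0$ and using Lemma 2(ii). Hence $(O_1(x),O_2(x))\to(B_1(x_\perp),B_2(x_\perp))$ on the nonrandom open set
$$U=\{x:\ \|x-\mu_j\|+b(\varepsilon_1)<r(\varepsilon_0)\|x_\perp\|\ \text{ for }j=1,2\}.$$

*Step 2: the limit has rank two.* By Lemma 2(iii), the supremum defining $B_j$ is unchanged if $t$ ranges over all of $\mathbb R$. By homogeneity, we may instead let $\beta$ range over the boundary of a cube in $e^\perp$, and $t$ over a large compact interval. By symmetry, we may drop the absolute value.

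This domain is a finite union of polytopes on which $m$ and $s$ are affine. A linear fractional function with positive denominator attains its maximum over a polytope at a vertex. So $B_j$ is a maximum of finitely many affine functions with nonzero slopes (for sample PD, this argument appears in Liu and Zuo 2014). Let $V_j$ be the finite set of slopes that $B_j$ takes on open sets.

A rotation of $e^\perp$ applied to the first sample preserves its law and the event $E_\eta$, and it rotates $V_1$. The samples are independent and $d-1\ge2$. So, almost surely on $E_\eta$, no vector of $V_1$ is parallel to a vector of $V_2$. Thus $x\mapsto(B_1(x_\perp),B_2(x_\perp))$ has rank two almost everywhere.

*Step 3: the error bound.* Let $A=U\cap(U-\Delta e)$. The restriction of $P_2$ to $A+\Delta e$ is the translate of the restriction of $P_1$ to $A$, and this translation does not change $x_\perp$. By Lemma 1, the images of these two restrictions under $(O_1,O_2)$ converge in TV to one and the same measure, of mass $P_1(A)$. Fatou's lemma gives
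$$\liminf_{M\to\infty}E(L^*)\ge\pi_2\,P(E_\eta)\,P_1(A).$$

It remains to evaluate $P_1(A)$. Let $X=RZ$ and $\omega^2=(r^2-1)d\asymp\varepsilon d\to\infty$. The event $X\in A$ says that, for $\iota=-1,0,1$,
$$(e'X+\iota\Delta)^2+2b(\varepsilon_1)\|X+\iota\Delta e\|+b(\varepsilon_1)^2<\{r(\varepsilon_0)^2-1\}\|X_\perp\|^2 .$$
Divide by $\omega^2$. By (2), the left side converges in probability to $\iota^2\theta^2$, and the right side to $R^2$. Hence $\liminf P_1(A)\ge P(R>\theta)$. Taking $M_d$ large enough proves (a).

(b) For $\theta=0$, use the trivial classifier. If $\theta>0$, then $\varepsilon d=O(\Delta^2)$ and $\Delta\to\infty$. Let $X$ be a test observation from either class. By Lemma 2(i) and (2), on $E_\eta$ we have
$$\|X-\mu_j\|^2/s_+^2-\xi\ \le\ O_j(X)^2\ \le\ \|X-\mu_j\|^2/s_-^2+\xi ,\tag{3}$$
where $\xi$ does not depend on $Q_1,Q_2$, and
$$\xi=o(\varepsilon)\,O_P(d+\Delta^2)+O(\varepsilon)\,O_P(\sqrt d+\Delta)=o_P(\Delta^2).$$
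Let $W=RZ$ be the deviation of $X$ from its own centre. The squared distance from $X$ to the other centre is $\|W\|^2+\Delta^2+o_P(\Delta^2)$. Also, $(r^2-1)\|W\|^2/\Delta^2\to R^2/\theta^2$ in probability.

Fix $\kappa\in(0,1)$, and choose the first class if and only if
$$D=\{s_+^2O_2(X)^2-s_-^2O_1(X)^2\}/\Delta^2\ge1-\kappa .$$
In the first class, (3) gives $D\ge1-o_P(1)$. In the second class, it gives
$$D\le\frac{r^2\|W\|^2-r^{-2}(\|W\|^2+\Delta^2)}{\Delta^2}+o_P(1)=1-(1+r^{-2})\Big(1-\frac{R^2}{\theta^2}\Big)+o_P(1).$$
The error is therefore at most $\pi_2P\{R^2\ge(1-\kappa)\theta^2\}+o(1)$. Letting $\kappa\to0$ slowly proves (b).

(c) We may assume $\theta>0$. If $X$ comes from class $j$ and $i\ne j$, then (3) gives
$$s_+^2\{O_i(X)^2-O_j(X)^2\}/\Delta^2\ge1-R^2/\theta^2-o_P(1).$$
This proves (c). □

Corollary 1 follows by taking $R=1$ and using (1).

*Proof of Proposition 1* Centre the class at zero, so that $m$ vanishes on every projection. Put $M=\sqrt{2/\varepsilon}$. For a unit vector $\alpha$, put $a=|\alpha'e|$ and $\lambda=1+\varepsilon\min\{1,Ma\}\le3/2$.

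For $t>0$ and $u=t/\lambda$, we have $2u\varphi(u)\le1$ and $2tu\varphi(u)\le3u^2\varphi(u)\le1$. Therefore
$$P(u<|Z_1|\le t)\le2(\lambda-1)u\varphi(u)\le(\lambda-1)\min\{1,1/t\}\le\varepsilon\min\{1,Ma/t\}.$$
It follows that
$$(1-\varepsilon)P(\lambda|Z_1|>t)\le(1-\varepsilon)P(|Z_1|>t)+\varepsilon P(Ma|Y|>t).$$
By monotonicity and equivariance, the scale in direction $\alpha$ is at least $\lambda\sigma_0$.

If $|e'x|\le\sqrt{2\varepsilon}\,\|x_\perp\|$, then
$$|\alpha'x|\le\min\{\|x\|,\ \|x_\perp\|+a|e'x|\}\le\min\{1+\varepsilon,\ 1+\varepsilon Ma\}\,\|x_\perp\|=\lambda\|x_\perp\| .$$
So the outlyingness is at most $\|x_\perp\|/\sigma_0$, and $\alpha\propto x_\perp$ attains this value.

Finally, let $X\sim P_1$, so that $X+\Delta e\sim P_2$. If $|e'X|+\Delta\le\sqrt{2\varepsilon}\,\|X_\perp\|$, these two points have the same pair of depths. This gives the bound on $L^*$. □

*Verification of (A1) and (A2) for the MAD and QD* Assumption (A1) holds because contamination moves the relevant normal quantiles by $O(\varepsilon)$. On the symmetric laws $(1-\varepsilon)\Phi+\varepsilon A$ in (A2), the MAD and QD coincide. Their common unnormalized value $\tau$ satisfies
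$$(1-\varepsilon)\{2\Phi(\tau)-1\}+\varepsilon a=1/2$$
for some $a$ between $A((-\tau,\tau))$ and $A([-\tau,\tau])$. Hence $\tau=q+O(\varepsilon)$ and $\Lambda_\varepsilon=\gamma(1-2a)+O(\varepsilon)$, where $\gamma=1/\{4q\varphi(q)\}$. So (A2) holds with $\psi=-\gamma$ on $[-q,q]$, $\psi=\gamma$ elsewhere, and $s_\varepsilon=(1-\sqrt\varepsilon)s$. □

*Proof of Theorem 2* (a) By (A1), $O_j(X)^2=\|X-\mu_j\|^2+O_P(\varepsilon d)$, uniformly in $Q_j$. So $O_1(X)^2-O_2(X)^2=2\Delta e'X-\Delta^2+o_P(1)$, and the claim follows.

(b) Fix $k$, and write $x=(y,z)$ with $y\in\mathbb R^k$. Put $\rho=\|z\|=\sqrt d+t$ and $v=e'x$. We have $O_2(x)=\|x-\Delta e\|$.

*Step 1: expansion of $O_1$.* Write the first $k$ coordinates of $\alpha$ as $u/\sqrt d$. The contaminating points project to $\pm cu_i$, and all projections of $F_1$ are symmetric. Hence $O_1(x)=N_d(y,\rho)$, where
$$N_d(y,\rho)=\sup_{\|u\|\le\sqrt d}\Big\{\frac{u'y}{\sqrt d}+\rho\Big(1-\frac{\|u\|^2}{d}\Big)^{1/2}\Big\}\exp\Big\{-\frac kd\Lambda_\varepsilon(cu)\Big\}.$$
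This formula defines a convex function of $\rho\in\mathbb R$.

Fix $(y,t)$. Subtract $\rho$ from the expression under the supremum, multiply by $\sqrt d$, and call the result $H_d(u)$. By (A1), $\Lambda_\varepsilon$ is bounded. So $H_d(0)=O(1)$, and for large $d$,
$$H_d(u)\le u'y-\|u\|^2/4+O(1)\quad\text{for all }u .$$
The supremum may therefore be restricted to a fixed ball. Uniformly on such a ball,
$$H_d(u)=u'y-\|u\|^2/2-k\Lambda_\varepsilon(cu)+o(1).$$
By compactness and the two parts of (A2),
$$\sqrt d\,\{N_d(y,\rho)-\rho\}\to\sup_u\Big\{u'y-\frac{\|u\|^2}2-\sum_{i=1}^k\psi(cu_i)\Big\}.$$
Consequently, for every $(y,t)$,
$$N_d(y,\sqrt d+t)-\sqrt d\to t,\qquad D_d(y,t):=N_d^2-\rho^2-\|y\|^2\to S_k(y):=\sum_{i=1}^kw(y_i),\tag{4}$$
where $w(a)=-\inf_{u\in\mathbb R}\{(u-a)^2+2\psi(cu)\}$.

*Step 2: convergence in TV.* The pair $(O_1,O_2)$ is in one-to-one correspondence with
$$(O_1-\sqrt d,\ O_1^2-O_2^2)=\big(N_d(y,\sqrt d+t)-\sqrt d,\ D_d(y,t)+2\Delta v-\Delta^2\big).$$
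Given $(y,v)$, the variable $\rho^2-v^2$ is chi-squared with $d-k-1$ degrees of freedom. By Stirling's formula and Scheffé's lemma, the law of $(y,v,t)$ under $P_j$ converges in TV to
$$N(0,I_k)\otimes N(e'\mu_j,1)\otimes N(0,1/2).$$
So we may work under this product law.

Given $(y,t)$, the first coordinate of the pair is fixed, and the second is normal with variance $4\Delta^2$. By (4) and dominated convergence, replacing $D_d$ by $S_k$ changes the joint law by $o(1)$ in TV.

Now condition on $(y,v)$, which fixes the new second coordinate. The first coordinate is a convex function of $t$ that converges pointwise to $t$. By Lemma 1 in dimension one, replacing it by $t$ also changes the law by $o(1)$ in TV.

Thus the pair converges in TV to $(t,\ S_k(y)+2\Delta v-\Delta^2)$. Here $t$ is independent of the second coordinate and has the same law in both classes. The second coordinate differs between the classes by a shift of $2\Delta^2$. So $\lim_{d\to\infty}L^*$ exists and lies between $\pi_2(1-\delta_k)$ and $\pi_2$, where $\delta_k$ is the TV distance between the laws of $S_k$ and $S_k+2\Delta^2$.

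*Step 3: $\delta_k\to0$.* The function $w$ is bounded. It is locally Lipschitz, because $w(a)+a^2$ is convex.

It is also nonconstant. Indeed, $\sup w=-2\inf\psi$. If $w(a)$ equals this value, a minimizing sequence in the definition of $w(a)$ must satisfy $u\to a$ and $\psi(cu)\to\inf\psi$. Lower semicontinuity then gives $\psi(ca)=\inf\psi$. So a constant $w$ would force a constant $\psi$, contrary to (A2).

Hence $w'\ne0$ on a set of positive measure, and the law of $w(y_1)$ has a nonzero absolutely continuous component. Prokhorov's (1952) theorem states that standardized sums of i.i.d. variables with finite variance and such a component converge to $N(0,1)$ in TV. On the standardized scale, the shift $2\Delta^2$ is $O(k^{-1/2})$. So $\delta_k\to0$.

The last assertion of (b) follows because contamination neighbourhoods increase with $\varepsilon$.

(c) The function $O_1$ is a norm that depends on $z$ only through $\|z\|$. Almost everywhere, its gradient is nonzero and has a $z$-component parallel to $z$. The $z$-component of $\nabla O_2$ is a nonzero multiple of $z-\Delta e$, which is almost nowhere parallel to $z$ when $d\ge k+2$. So $(O_1,O_2)$ has rank two almost everywhere. The empirical outlyingness functions are convex, and Lemma 1 gives the result.

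For the median with the MAD or QD, the assumed convergence follows from the Glivenko–Cantelli theorem for half-spaces. This is because every projection of $F_j$ dominates $(1-\varepsilon)$ times a normal law with unit variance, so that the relevant quantiles converge uniformly in $\alpha$. □

*Proof of Proposition 2* Choose $\eta\to0$ such that $P(E_\eta)\to1$. Write $b$, $s_\pm$ and $r$ for their values at $\varepsilon_1$. In both cases, $\Delta>2b$ eventually.

On $E_\eta$, Lemma 2(i) shows that the criterion is at least $(\Delta-2b)/(2s_+)$ at $\alpha=e$, and at most $(\Delta\hat\alpha'e+2b)/(2s_-)$ at $\hat\alpha$. Hence $\Delta\hat\alpha'e\ge\Delta/r-4b$. The cut-off is within $b$ of $\Delta\hat\alpha'e/2$. So each class is misclassified with probability at most $G(3b-\Delta/(2r))$, and both claims follow. □

## References

Alexandrova, D. E., Bogachev, V. I., Pilipenko, A. Yu. (1999). On the convergence of induced measures in variation. *Sbornik: Mathematics, 190*, 1229–1245.

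Bickel, P. J., Lehmann, E. L. (1976). Descriptive statistics for nonparametric models III. Dispersion. *Annals of Statistics, 4*, 1139–1158.

Chen, Z.-Y., Muirhead, R. J. (1994). A comparison of robust linear discriminant procedures using projection pursuit methods. In *Multivariate analysis and its applications*, IMS Lecture Notes–Monograph Series, 24.

Croux, C., Dehon, C. (2001). Robust linear discriminant analysis using S-estimators. *Canadian Journal of Statistics, 29*, 473–493.

Depersin, J., Lecué, G. (2021). On the robustness to adversarial corruption and to heavy-tailed data of the Stahel–Donoho median of means. arXiv:2101.09117.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM Journal on Computing, 48*, 742–864.

Donoho, D. L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Harvard University.

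Dutta, S., Ghosh, A. K. (2012). On robust classification using projection depth. *Annals of the Institute of Statistical Mathematics, 64*, 657–676.

Ghosh, A. K., Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scandinavian Journal of Statistics, 32*, 327–350.

Huber, P. J. (1981). *Robust statistics*. New York: Wiley.

Lange, T., Mosler, K., Mozharovskyi, P. (2014). Fast nonparametric classification based on data depth. *Statistical Papers, 55*, 49–69.

Li, J., Cuesta-Albertos, J. A., Liu, R. Y. (2012). DD-classifier: Nonparametric classification procedure based on DD-plot. *Journal of the American Statistical Association, 107*, 737–753.

Liu, X., Zuo, Y. (2014). Computing projection depth and its associated estimators. *Statistics and Computing, 24*, 51–63.

Martin, R. D., Zamar, R. H. (1993). Bias robust estimation of scale. *Annals of Statistics, 21*, 991–1017.

Paindaveine, D., Van Bever, G. (2015). Nonparametrically consistent depth-based classifiers. *Bernoulli, 21*, 62–82.

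Pires, A. M., Branco, J. A. (2010). Projection-pursuit approach to robust linear discriminant analysis. *Journal of Multivariate Analysis, 101*, 2464–2485.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Doklady Akademii Nauk SSSR, 83*, 797–800.

Stahel, W. A. (1981). Robuste Schätzungen: Infinitesimale Optimalität und Schätzungen von Kovarianzmatrizen. Ph.D. thesis, ETH Zürich.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Zuo, Y. (2003). Projection-based depth functions and associated medians. *Annals of Statistics, 31*, 1460–1490.

Zuo, Y., Cui, H., Young, D. (2004). Influence function and maximum bias of projection depth based estimators. *Annals of Statistics, 32*, 189–218.

Zuo, Y., Serfling, R. (2000). General notions of statistical depth function. *Annals of Statistics, 28*, 461–482.
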